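# Sharp Minimax Regret With a Crowd of Awakening Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *Awakening Crowd of Experts* (ACE) problem of Lunghi, Genalti, Marchesi and Castiglioni (2026), one expert joins the pool in each of $T$ rounds, and the learner competes with the best ordering of the experts. We determine the minimax regret, including its leading constant, in both versions of the problem. With adversarial rewards, the minimax $\alpha$-regret per round is $\alpha^2/4+\alpha^3/4+O(\alpha^4)$ for large $T$. The previous upper bound was $O(\alpha^{3/2}\sqrt{\ln(1/\alpha)\ln\ln T})$, and our result settles the open problem posed with it. When the best ordering earns at least $\beta T$, the competitive ratio improves from $\widetilde O(\ln\ln T)$ to $1/\beta+2$, which is optimal up to an additive $O(\beta)$. A single policy attains these guarantees asymptotically without knowing $\alpha$, $\beta$ or $T$. With stochastic rewards, the minimax regret is $(1+o(1))(\tfrac12T^2\ln T)^{1/3}$, which improves both the known upper bound and the known lower bound.

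## 1. Introduction

Prediction with expert advice (Littlestone & Warmuth, 1994; Freund & Schapire, 1997) usually concerns a fixed pool of experts. The *sleeping experts* model of Kleinberg et al. (2010) lets the pool vary and compares the learner with the best ordering of the experts. Its guarantees become trivial when there are as many experts as rounds.

Lunghi et al. (2026) showed that learning remains possible if experts only arrive and never leave. Their upper and lower bounds for this ACE problem differ by unbounded factors in both the stochastic and the adversarial regime. For the latter, they asked whether $\alpha$-regret $O(\alpha^cT)$ is achievable for some $c>1$.

We answer this question with the optimal exponent $c=2$, and we find the sharp constants in both regimes.

### 1.1. Motivating Applications

Lunghi et al. (2026) motivate ACE by platforms that must choose which comment or review to feature while new ones keep arriving. Such a platform has no natural horizon, and it does not know how often even its best content will succeed. Our results show that it needs neither piece of information. If the best ordering succeeds in a fraction $\beta$ of the rounds, the platform can succeed in a fraction $\beta^2/(1+2\beta)-o(1)$.

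### 1.2. Summary of Contributions and Techniques

| Quantity | Lunghi et al., lower | Lunghi et al., upper | This paper, both sides ($T\to\infty$) |
|---|---|---|---|
| Stochastic regret | $\Omega(T^{2/3})$ | $O(T^{2/3}\sqrt{\ln T})$ | $(1+o(1))(\frac12T^2\ln T)^{1/3}$ |
| Adversarial $\alpha$-regret per round | $\alpha^2/4$ | $O(\alpha^{3/2}\sqrt{\ln(1/\alpha)\ln\ln T})$ | $\frac{\alpha^2}4+\frac{\alpha^3}4+O(\alpha^4)$ |
| Competitive ratio if $\mathrm{OPT}\ge\beta T$ | – | $\widetilde O(\ln\ln T)$ | $\frac1\beta+2+O(\beta)$ |

#### 1.2.1. Stochastic ACE

Our policy keeps the pessimism principle of Lunghi et al., but applies it only to a few nominees. These are the empirical leaders of cohorts of experts that arrived at about the same time. The sharp constant comes from bounding the errors of a cohort's nominees jointly across sample sizes. The matching lower bound uses many quality levels, each hidden among the more numerous experts of the level below.

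#### 1.2.2. Adversarial ACE

We use one copy of exponential weights with a very large learning rate, and each newcomer starts level with the current leader. The main new ingredient is a potential that is linear in the total weight up to a threshold and logarithmic beyond it. The linear part limits the cost of an arrival to about $\alpha^2/4$. The logarithmic part pays for old experts that catch up. The lower bound shows that letting old experts catch up really does help the adversary, by the amount our analysis allows at order $\alpha^3$.

### 1.3. Related Works

The closest work is Lunghi et al. (2026). We take from it the model, the structure of ordering policies, the use of lower confidence bounds, and the epoch form of the lower bounds.

In the *branching experts* model (Gofer et al., 2013; Wu et al., 2021), a newcomer inherits the cumulative loss of a parent. Our scores are the special case in which the parent is the leader. Mourtada & Maillard (2017) compete with sequences that switch only to fresh experts, under exp-concave losses. These works bound additive regret, which is linear in $T$ for adversarial ACE. Emamjomeh-Zadeh et al. (2021) study approximate regret for general sleeping experts with losses, and their guarantees deteriorate with the number of experts. Ghalme et al. (2021) and Zheng et al. (2026) treat arriving arms under bandit feedback, with assumptions on the arrivals or the gaps.

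Several of our tools are standard:

- Passing to binary rewards, and using adversaries that equalize expected rewards, are familiar from Gravin et al. (2016).
- Lemma A.1 combines the usual envelope inequality for a penalized maximum with Lindeberg's method for a soft maximum, as in Chatterjee (2005).
- The prior in Proposition 3.1 is in the spirit of the random energy model (Derrida, 1981).
- Theorem 4.3 uses a be-the-leader step (Kalai & Vempala, 2005).

## 2. The ACE Problem

### 2.1. Protocol

At round $t$, the set of awake experts is $\mathcal S_t\supseteq\mathcal S_{t-1}$, with $\mathcal S_0=\varnothing$. We call the experts in $\mathcal S_t\setminus\mathcal S_{t-1}$ *newcomers*. The learner picks $I_t\in\mathcal S_t$, earns $X_{I_t,t}$, and observes $X_{i,t}\in[0,1]$ for all $i\in\mathcal S_t$.

Write $K_t=|\mathcal S_t|$. In ACE, $K_t=t$. Inequalities (1) and (3) below hold for arbitrary nested nonempty sets.

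### 2.2. Learning Goal

An ordering $\sigma$ defines the policy $\pi_\sigma$ that plays the highest-ranked awake expert. Let
$$\mathrm{OPT}=\max_\sigma\sum_{t\le T}\mathbb E[X_{\pi_\sigma(t),t}],\qquad \mathrm{ALG}=\sum_{t\le T}\mathbb E[X_{I_t,t}].$$
The regret is $R_T=\mathrm{OPT}-\mathrm{ALG}$, and the $\alpha$-regret is $R_{\alpha,T}=\alpha\,\mathrm{OPT}-\mathrm{ALG}$.

**Stochastic ACE.** The reward vectors are i.i.d. over time, with means $\mu_i$. Our upper bound allows any dependence among experts within a round. Here $\mathrm{OPT}=\sum_t\max_{i\in\mathcal S_t}\mu_i$.

**Adversarial ACE.** The rewards are an arbitrary array fixed in advance.

For any reward array, define *scores* as follows. Set $G_0=0$. A newcomer at round $t$ starts with score $G_{t-1}$. Every awake expert then adds its reward to its score, and $G_t$ is the largest score after round $t$. The *deficit* of an expert is the largest score minus its own. A *leader* is an expert with deficit zero.

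**Proposition 2.1.** *$G_T$ is the largest total reward of an ordering policy.*

*Proof.* Since the sets are nested, an ordering policy switches only to newcomers. Conversely, a sequence of awake experts that switches only to newcomers is an ordering policy: rank its experts above all others, latest first. By induction, the score of $i$ after round $t$ is the largest reward of such a sequence that plays $i$ at round $t$. ∎

### 2.3. Existing Results

The earlier bounds in the table are Proposition 3.1, Theorem 3.2, Proposition 4.1, Theorem 4.2 and Corollary 4.3 of Lunghi et al. (2026). Their competitive ratio requires $\beta$ to be a known constant. They also bound the stochastic regret in terms of the number of switches of the best ordering, which we do not revisit. Our proofs rely on none of these results.

## 3. Stochastic Awakening Crowd of Experts

### 3.1. A Sharp Lower Bound on the Regret

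**Proposition 3.1** (Lower Bound for Stochastic ACE)**.** *For every policy there is an instance with independent Bernoulli rewards on which*
$$R_T\ge(1-o(1))\left(\tfrac12T^2\ln T\right)^{1/3},$$
*where the $o(1)$ term does not depend on the policy.*

*Proof Sketch.* A base mean rises by $h$ in each epoch. Each newcomer lies $j\in\{0,\dots,J\}$ steps above the current base, and higher levels are polynomially rarer. We choose the frequencies so that level $j$ stays hidden within level $j-1$ for $j$ epochs. By then the base has caught up with it. The learner therefore earns no more than about the base mean, while the best expert earns at least $(J-1)h$ more. The full proof is in Appendix A. ∎

### 3.2. A Matching Upper Bound on the Regret

Let $B=\lceil T^{2/3}\rceil$ and $H=\lceil\ln T\rceil$. Split time into blocks of $B$ rounds. *Cohort* $k$ consists of the experts that arrive in block $k$.

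> **Algorithm 1** (Pessimism Over Nominees)
>
> 1. For every cohort $k$ and every $i\in\{1,\dots,H\}$, at the end of block $k+i$, nominate the member of cohort $k$ with the largest total reward in blocks $k+1,\dots,k+i$.
> 2. At the start of a block, consider each nomination that has been followed by $a\ge1$ complete blocks. Give it the index $\widehat\mu-\sqrt{\ln(Ha)/(aB)}$, where $\widehat\mu$ is the nominee's average reward in those $a$ blocks.
> 3. Throughout the block, play the nominee with the largest index. If there is none, play any expert.

**Theorem 3.2** (Upper Bound for Stochastic ACE)**.** *Uniformly over stochastic instances, Algorithm 1 satisfies*
$$R_T\le(1+o(1))\left(\tfrac12T^2\ln T\right)^{1/3}.$$

*Proof Sketch.* There are so few nominees that choosing among them costs only $O(T^{2/3}\sqrt{\ln\ln T})$. Within a cohort, the expected gap of the empirical leader, summed against increments of the square root of the sample size, telescopes to one Gaussian maximum. Averaging this inequality over cohorts bounds the regret by about $T\varepsilon+\ln B/(9\varepsilon^2)$, and we optimize $\varepsilon$. The full proof is in Appendix A. ∎

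## 4. Adversarial Awakening Crowd of Experts

### 4.1. A Second-Order Lower Bound

**Proposition 4.1** (Lower Bound for Adversarial ACE)**.** *There is an absolute constant $C_0$ such that, for every $\alpha\in(0,1/2]$, every $T$ and every policy, some instance has*
$$R_{\alpha,T}\ge\left(\frac{\alpha^2}4+\frac{\alpha^3}4-C_0\alpha^4\right)T-2\alpha .$$

*Proof Sketch.* The adversary waits until there are about $2/\alpha$ leaders and then tosses coins. On heads, it rewards one random leader and ends the epoch. On tails, it tries to return a former leader to the lead. The learner cannot cover both groups at once, so these extra leaders cost the adversary nothing. The full proof is in Appendix B. ∎

### 4.2. A Matching $\alpha$-Regret Bound

#### 4.2.1. The Policy

> **Algorithm 2** (Exponential Weights on Deficits)
>
> Maintain scores with respect to the rounded rewards $Y_{i,t}$ defined below. At round $t$, given a parameter $\gamma_t>0$:
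>
> 1. Give each newcomer the score $G_{t-1}$, and set $b_t=\gamma_t/(1+\gamma_t)$.
> 2. Play expert $i$ with probability proportional to $b_t^{d_i}$, where $d_i$ is its deficit.
> 3. Draw independent $Y_{i,t}\sim\mathrm{Bernoulli}(X_{i,t})$ and add them to the scores.

A round takes $O(K_t)$ arithmetic operations. Rounding makes the deficits integers, so the top score rises only when a current leader is rewarded.

#### 4.2.2. $\alpha$-Regret Guarantees

For $\alpha\in(0,1/2]$, let $s_\alpha=(1-\sqrt{1-2\alpha})/2$, so that $2s_\alpha(1-s_\alpha)=\alpha$.

**Theorem 4.2** (Upper Bound for Adversarial ACE)**.** *Algorithm 2 with $\gamma_t\equiv s\in(0,1/2]$ satisfies, for every $T$,*
$$\mathrm{ALG}\ge2s(1-s)\,\mathrm{OPT}-s^2K_T.\tag{1}$$
*In ACE with $\alpha\le1/2$, the choice $s=s_\alpha$ therefore gives*
$$R_{\alpha,T}\le s_\alpha^2\,T=\left(\frac{\alpha^2}4+\frac{\alpha^3}4+O(\alpha^4)\right)T.$$
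*Taking $s=1/2$ for larger $\alpha$, we have $R_{\alpha,T}\le\alpha^2T$ for every $\alpha\in(0,1]$.*

*Proof Sketch.* Let $W$ be the total weight. The potential is $s^2W$ for $W\le1/s$ and $s(1+\ln(sW))$ otherwise. An arrival raises it by at most $s^2$. In every round, the learner's reward covers the change in potential, with a surplus of $2s(1-s)$ whenever the top score rises. The full proof is in Appendix B. ∎

#### 4.2.3. Removing the Tuning

Fix a sufficiently large absolute constant $C$, and define
$$z(g)=g+2+\ln(g+2),\qquad \Lambda(g)=2g+C\ln^2(g+3),\qquad \gamma_t=\frac{z(G_{t-1})}{K_t+\Lambda(G_{t-1})}.\tag{2}$$

**Theorem 4.3** (One Policy for All $\alpha$)**.** *Algorithm 2 with the schedule (2) satisfies, for every $T$,*
$$\mathrm{ALG}\ge\frac{\mathrm{OPT}^2}{K_T+2\,\mathrm{OPT}+C\ln^2(\mathrm{OPT}+3)}.\tag{3}$$
*In ACE it therefore has $R_{\alpha,T}\le s_\alpha^2\,(T+C\ln^2(T+3))$ simultaneously for all $\alpha\le1/2$ and all $T$.*

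*Proof Sketch.* We maximize a version of the previous potential over $s$. The schedule keeps $\gamma_t$ slightly above the maximizer. Changing the parameter costs $O(\ln g/g)$ in the denominator when the top score reaches $g$, and these costs sum to $O(\ln^2 g)$. The full proof is in Appendix B. ∎

**Corollary 4.4** (Competitive Ratio)**.** *Fix $\beta\in(0,1]$ and consider the ACE instances with $\mathrm{OPT}\ge\beta T$.*

1. *If $\beta$ is known, Algorithm 2 achieves $\mathrm{OPT}/\mathrm{ALG}\le1/\beta+2$ for every $T$.*
2. *Without knowing $\beta$, it achieves $\mathrm{OPT}/\mathrm{ALG}\le1/\beta+2+o(1)$ as $T\to\infty$.*
3. *For $\beta<1/4$, every policy has worst-case ratio at least $1/\beta+2-O(\beta)-o(1)$ as $T\to\infty$.*

*Proof.* For the first claim, substitute $T\le\mathrm{OPT}/\beta$ and $s=1/(1/\beta+2)$ in (1). The second follows from (3). The third is proved in Appendix B together with Proposition 4.1. ∎

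## 5. Open Problem: The Exact Trade-off at Fixed $\alpha$

Our adversarial bounds agree through order $\alpha^3$, but they do not give the exact regret per round at a fixed $\alpha$. We also do not know whether a policy that ignores $\alpha$ must pay some lower-order term, as ours does in (3).

*What is the exact minimax $\alpha$-regret per round, and can one policy attain it for all $\alpha$ up to a bounded additive term?*

## A. Proofs for the Stochastic ACE Problem

Let $v(y)=y(1-y)$. This function is 1-Lipschitz on $[0,1]$, and $\int_0^1v=1/6$.

### Proof of Proposition 3.1

Fix an integer $J\ge2$ and $\eta\in(0,1/4)$. All asymptotics are for $T\to\infty$ with $J$ and $\eta$ fixed.

**The instance.** Set
$$N=T^{2/3},\qquad S=1+\sum_{j=1}^J\sqrt j,\qquad u_j=1-\frac1S\sum_{i=1}^j\sqrt i,\qquad h^3=\frac{(1-\eta)^2\ln N}{3TS^2}.$$
Then $1=u_0>u_1>\dots>u_J>0$.

There is one epoch for each integer $e$ with $y_e:=eh\in[\eta,1-\eta]$, in increasing order. Its length is $L_e=\lfloor6Th\,v(y_e)\rfloor=N^{1+o(1)}$. The total length is $(q_\eta+o(1))T$, where $q_\eta=6\int_\eta^{1-\eta}v<1$. Experts that arrive after the last epoch have mean zero.

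Each expert arriving in epoch $e$ independently draws a level $j\in\{0,\dots,J\}$ and has Bernoulli rewards with mean $y_e+jh$. Level $j\ge1$ has probability $p_j=N^{u_j^2-1}$. Level $0$ has the remaining probability $p_0=1-o(1)$. Thus $p_j=N^{u_j^2-1+o(1)}$ for all $j$.

**The learner rarely beats the base mean.** Fix a round $t$ in epoch $e'$. We claim that $\mathbb P(\mu_{I_t}>y_{e'})=o(1)$, uniformly in $t$ and in the policy.

On this event, $I_t$ arrived in some epoch $e\le e'$ and has a level $j>e'-e$. There are at most $J^2$ such pairs $(e,j)$, so we may fix one. Since $e'\le e+j-1$, each awake expert $i$ of epoch $e$ has been observed at most $(1+o(1))\,6jTh\,v(y_e)$ times.

Let $Q_i$ be the likelihood ratio of these observations under level $j$ against level $j-1$. For a fixed $\lambda>1$, the $\lambda$-th moment of the ratio for a single sample of mean $y$ is
$$y\Big(1+\frac hy\Big)^\lambda+(1-y)\Big(1-\frac h{1-y}\Big)^\lambda=1+\frac{\lambda(\lambda-1)h^2}{2v(y)}+O(h^3).$$
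Put $a=(1-\eta)(u_{j-1}-u_j)$, so that $3jTh^3=a^2\ln N$. It follows that
$$\mathbb E[Q_i^\lambda\mid i\text{ has level }j-1]\le N^{\lambda(\lambda-1)a^2+o(1)}.$$

Changing the level of $i$ affects only its own observations. Summing over the awake experts of epoch $e$, we obtain
$$\begin{aligned}\sum_i\mathbb P(I_t=i,\ i\text{ has level }j)&=\frac{p_j}{p_{j-1}}\,\mathbb E\sum_i\mathbb 1\{I_t=i,\ i\text{ has level }j-1\}\,Q_i\\&\le\frac{p_j}{p_{j-1}}\Big(L_e\,p_{j-1}\,N^{\lambda(\lambda-1)a^2+o(1)}\Big)^{1/\lambda}.\end{aligned}$$
The inequality uses Jensen's inequality and the fact that at most one summand is nonzero.

Take $\lambda=u_{j-1}/a>1$. Up to $o(1)$, the exponent of $N$ is
$$u_j^2-u_{j-1}^2+\frac{u_{j-1}^2}\lambda+(\lambda-1)a^2=u_j^2-(u_{j-1}-a)^2<0 .$$
This proves the claim.

**Putting everything together.** In epoch $e'$, all means are at most $y_{e'}+Jh$. Hence $\mathbb E\mu_{I_t}\le y_{e'}+o(h)$.

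If $e'$ is not the first epoch, then epoch $e'-1$ contains an expert of level $J$, except with probability at most $\exp(-N^{u_J^2+o(1)})=o(h)$. That expert has mean $y_{e'}+(J-1)h$. The expected regret of every round is nonnegative, so the regret averaged over the instance is at least
$$(1-o(1))\,q_\eta T(J-1)h=(1-o(1))\,q_\eta(1-\eta)^{2/3}\left(\frac{2(J-1)^3}{9S^2}\,T^2\ln T\right)^{1/3}.$$
Finally let $\eta\to0$ and $J\to\infty$. Then $q_\eta\to1$ and $S^2\sim\frac49J^3$, which gives the stated constant. ∎

### Proof of Theorem 3.2

For the analysis, continue the process beyond round $T$ with newcomers of mean zero. Let $m_k$ be the largest mean in cohorts $1,\dots,k$. Let $\ell_k$ be the expectation of the largest mean among the experts nominated by the end of block $k$, with $\ell_k=0$ if there are none. The sequence $(\ell_k)$ is deterministic and nondecreasing.

**Lemma A.1.** *Fix $\eta>0$. Consider a cohort with largest mean $m$, and let $m-\delta_i$ be the expected mean of its $i$-th nominee. For all $T$ larger than a threshold depending only on $\eta$,*
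$$\sum_{i=2}^H(\sqrt i-\sqrt{i-1})\,\delta_i\le\sqrt{\frac{2(v(m)+\eta)\ln B}B}.$$

*Proof.* Index the cohort by $e$ and let $\Delta_e=m-\mu_e$. Let $Z^{(n)}$ be the sum of $n$ centered reward vectors, divided by $\sqrt n$. Let $Z$ be a centered Gaussian vector with the same covariance. Define
$$\varphi_n(u)=\mathbb E\max_e\,(Z^{(n)}_e-u\Delta_e),\qquad\varphi(u)=\mathbb E\max_e\,(Z_e-u\Delta_e).$$

The empirical leader after $n$ samples attains the first maximum at $u=\sqrt n$. Evaluating the same index at a smaller $u$ gives
$$\sqrt B\,(\sqrt i-\sqrt{i-1})\,\delta_i\le\varphi_{iB}\big(\sqrt{(i-1)B}\big)-\varphi_{iB}\big(\sqrt{iB}\big).\tag{4}$$

We next compare $\varphi_n$ with $\varphi$. The function $x\mapsto\lambda^{-1}\ln\sum_e\exp(\lambda(x_e-u\Delta_e))$ is within $\ln B/\lambda$ of the maximum. Its third derivative in direction $w$ is $\lambda^2$ times a third central moment of the coordinates of $w$. It is therefore at most $8\lambda^2\|w\|_\infty^3$ in absolute value.

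Replace the $n$ summands one at a time by independent copies of $Z/\sqrt n$. The first- and second-order Taylor terms agree in expectation, and $\mathbb E\|Z\|_\infty^3=O(\ln^{3/2}B)$. With $\lambda=B^{1/6}$, we get for all $n\ge B$ and all $u$
$$|\varphi_n(u)-\varphi(u)|=O\Big(\frac{\ln B}\lambda+\frac{\lambda^2\ln^{3/2}B}{\sqrt n}\Big)=O(B^{-1/6}\ln^{3/2}B)=o(1/H).$$

The right-hand sides of (4) thus sum to $\varphi(\sqrt B)-\varphi(\sqrt{HB})+o(1)$. We have $\varphi\ge0$, because some $\Delta_e$ is zero. Also $\operatorname{Var}Z_e\le v(\mu_e)\le v(m)+\Delta_e$. So for $0<\theta\le2\sqrt B$,
$$\varphi(\sqrt B)\le\frac1\theta\ln\sum_e\exp\Big(\frac{\theta^2(v(m)+\Delta_e)}2-\theta\sqrt B\Delta_e\Big)\le\frac{\ln B}\theta+\frac{\theta v(m)}2 .$$
Taking $\theta=\sqrt{2\ln B/(v(m)+\eta/2)}$ bounds this by $\sqrt{2(v(m)+\eta/2)\ln B}$. Increasing $\eta/2$ to $\eta$ absorbs the $o(1)$ term. ∎

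**Lemma A.2.** *In each round of block $k+2$, the expected reward of Algorithm 1 is at least $\ell_k-O(\sqrt{\ln H/B})$.*

*Proof.* The candidates are the nominations made by the end of block $k$. At most $H$ of them have any given age $a\ge1$. Let $\rho_a=\sqrt{\ln(Ha)/(aB)}$, and note that $\rho_a\le\rho_1$ for $H\ge3$.

The samples in a candidate's index are independent of its identity. Integrating Hoeffding's inequality gives
$$\mathbb E\big(|\widehat\mu-\mu|-\rho_a\big)_+\le\int_0^\infty2e^{-2aB(\rho_a+u)^2}du\le\frac2{(Ha)^2\sqrt B}.$$
Let $\Xi$ be the sum of these positive parts over all candidates, so that $\mathbb E\,\Xi\le4/\sqrt B$. Every index lies in $[\mu-2\rho_1-\Xi,\ \mu+\Xi]$, where $\mu$ is the candidate's mean. Hence the chosen mean is within $2\rho_1+2\Xi$ of the best candidate's mean. ∎

**Reduction to the nominees.** Let $M=\lceil T/B\rceil$. Completing the last block cannot decrease the regret, and $\sum_k(\ell_k-\ell_{k-2})\le2$. Lemma A.2 therefore gives
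$$R_T\le B\sum_{k=1}^M(m_k-\ell_k)+O\big(T^{2/3}\sqrt{\ln\ln T}\big).\tag{5}$$

**A random delay.** Fix $\eta>0$ and set
$$\varepsilon=\frac23\Big(\frac{\ln T}{2T}\Big)^{1/3},\qquad d_\eta(y)=\left\lceil\Big(1+\frac1\varepsilon\sqrt{\frac{2(v(y)+\eta)\ln B}B}\Big)^2\right\rceil .$$
Uniformly in $y$, we have $d_\eta(y)=\Theta(\ln^{1/3}T)$. In particular $2\le d_\eta(y)\le H$ for large $T$.

Let $U_d$ take the value $i\in\{2,\dots,d\}$ with probability $(\sqrt i-\sqrt{i-1})/(\sqrt d-1)$. This variable is stochastically increasing in $d$, and $\mathbb EU_d\sim d/3$ as $d\to\infty$. Write $V_k=U_{d_\eta(m_k)}$.

Apply Lemma A.1 to a cohort $k'\le k$ that attains $m_k$. Since $\ell_{k+i}\ge\ell_{k'+i}\ge m_k-\delta_i$ and $\delta_i\ge0$, for large $T$ we have
$$\mathbb E(m_k-\ell_{k+V_k})_+\le\varepsilon\qquad\text{and}\qquad m_k-\ell_{k+2}\le\eta.\tag{6}$$
The second inequality uses only the term $i=2$ of the lemma. The first implies
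$$\sum_{k=1}^M(m_k-\ell_k)\le M\varepsilon+\int_0^1\sum_{k=1}^M\mathbb P\big(\ell_k<y\le\min\{m_k,\ell_{k+V_k}\}\big)\,dy.\tag{7}$$

**Bounding the integrand.** Fix $y\in(0,1]$, and let $\tau$ be the first index with $\ell_\tau\ge y$. If there is none, the integrand is zero. The $k$-th term vanishes unless $k<\tau$ and $m_k\ge y$, and then it equals $\mathbb P(V_k\ge\tau-k)$.

If also $k\le\tau-3$, then $\ell_{k+2}<y$, so (6) gives $m_k\in[y,y+\eta]$. Hence $d_\eta(m_k)\le d_{2\eta}(y)$. Uniformly in $y$, the integrand is therefore at most
$$2+\mathbb EU_{d_{2\eta}(y)}=(1+o(1))\,\frac{2(v(y)+2\eta)\ln B}{3B\varepsilon^2}.$$

**Putting everything together.** Integrate this bound, substitute it in (7) and (5), and use $\ln B\sim\frac23\ln T$:
$$R_T\le(1+o(1))\Big(T\varepsilon+(1+12\eta)\frac{\ln B}{9\varepsilon^2}\Big)=(1+4\eta+o(1))\left(\tfrac12T^2\ln T\right)^{1/3}.$$
The policy does not depend on $\eta$, so we may let $\eta\to0$. ∎

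## B. Proofs for the Adversarial ACE Problem

### Proof of Proposition 4.1 and Corollary 4.4(3)

Fix a real $\nu\ge4$ and let $m=\lfloor\nu\rfloor$. We generate binary rewards at random, independently of the learner. All rewards not mentioned are zero.

**The instance.** In round $m$, reward one uniformly random expert. This leaves one leader and $m-1$ experts of deficit one.

The remaining time is divided into epochs. Each epoch starts with one leader and a designated *reserve* of $m-1$ experts of deficit one. It draws $n\in\{m,m+1\}$ with mean $\nu$ and waits for $n-2$ rounds. Every later round of the epoch is a *trial*. In a trial with $\ell$ leaders (including the newcomer) and $q$ reserve members, toss a fair coin.

- On heads, reward a uniformly random leader and end the epoch. Any $m-1$ of the other former leaders form the next reserve.
- On tails, with probability $q/\ell$, reward a uniformly random reserve member. It becomes a leader and leaves the reserve.

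The first trial has $n$ leaders, so $q<m\le\ell$ throughout and the construction is well defined.

**One epoch.** Number the trials $0,\dots,J$, and let $\ell_j$ be the number of leaders at trial $j$. Then $\mathbb P(J=j)=2^{-j-1}$ and $\mathbb EJ=1$. The epoch has length $n-1+J$, with mean $\nu$, and it raises the top score by one.

Given the past, every expert has expected reward at most $1/(2\ell_j)$ at trial $j$. So the learner's expected reward in the epoch is at most
$$w:=\mathbb E\sum_{j\le J}\frac1{2\ell_j}=\mathbb E\frac1{\ell_J}\le\frac1m .$$

We have $\ell_J=n+2J-D$, where $D$ counts the tails on which nobody is rewarded. At trial $j$, $\ell_j\le m+1+2j$ and $q\ge m-1-j$. Hence
$$\mathbb ED\le\sum_{j\ge0}2^{-j-1}\,\frac{3j+2}m=\frac5m .$$
With $a=\nu+2$, this gives $\mathbb E\ell_J\ge a-5/m$. Also $\mathbb E(\ell_J-a)^2=O(1)$. Taking expectations in the identity $\frac1\ell=\frac1a-\frac{\ell-a}{a^2}+\frac{(\ell-a)^2}{a^2\ell}$ yields
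$$w\le\frac1{\nu+2}+O(\nu^{-3}).\tag{8}$$

**The $\alpha$-regret.** Let $N$ be the number of epochs begun by round $T$. The lengths and leader counts of the epochs are i.i.d., so Wald's identity gives $\nu\,\mathbb EN\ge T-m$ and $\mathbb E\,\mathrm{ALG}\le1/m+w\,\mathbb EN$. By Proposition 2.1, $\mathrm{OPT}\ge N$, counting the reward in round $m$.

Choose $\nu=2/\alpha$, so that $w\le1/m\le\alpha$. Averaged over the instance,
$$\mathbb ER_{\alpha,T}\ge(\alpha-w)\frac{T-m}\nu-\frac1m\ge\Big(\frac{\alpha^2}4\cdot\frac{1+2\alpha}{1+\alpha}-O(\alpha^4)\Big)T-2\alpha .$$
Some fixed instance attains this average. This proves Proposition 4.1.

**The competitive ratio.** Now choose $\nu\in[4,1/\beta)$. By the law of large numbers and bounded convergence, $N/T\to1/\nu$ in probability and in mean. So $\mathrm{OPT}\ge\beta T$ with probability tending to one.

A policy with $\mathrm{ALG}\ge c\,\mathrm{OPT}$ on all such instances must then satisfy $c/\nu\le w/\nu+o(1)$. Apply (8) and let $\nu\uparrow1/\beta$ to get $1/c\ge1/\beta+2-O(\beta)-o(1)$. ∎

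### The Potential

Define
$$\psi(x)=\begin{cases}x&0\le x\le1,\\1+\ln x&x\ge1,\end{cases}\qquad\qquad f_s(W)=s\,\psi(sW).$$
Then $\psi'(x)=\min\{1,1/x\}$ and $\psi(x)\le x$. In particular, $f_s$ is nondecreasing and $s^2$-Lipschitz.

**Lemma B.1.** *For all $x>0$ and $c\in(0,1)$,*
$$F(x):=\frac1x+\psi(x)-\psi\big(c(1+x)\big)\ge2-\frac{2c}{1-c}.$$

*Proof.* We use $2c/(1-c)\ge2c+2c^2$ in the first two cases.

*Case $x\le1$.* Here $F(x)\ge1/x+x-2c\ge2-2c$.

*Case $1\le x\le2$.* The inequality $\ln x\ge2(x-1)/(x+1)$ gives
$$\frac1x+\ln x-1\ge\frac{(x-1)^2}{x(x+1)}\ge\frac{(x-1)^2}6.$$
Therefore $F(x)\ge2-2c+(x-1)^2/6-c(x-1)\ge2-2c-\frac32c^2$.

*Case $x\ge\max\{1,1/c-1\}$.* Both arguments of $\psi$ are at least one, so
$$F(x)=\ln\frac1c+\frac1x-\ln\Big(1+\frac1x\Big)\ge\ln\frac1c.$$
With $u=c/(1-c)$, it suffices that $\ln(1+1/u)+2u\ge2$. The left side is minimized at $u=(\sqrt3-1)/2$, where it equals $\ln(2+\sqrt3)+\sqrt3-1>2.04$.

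*Case $2\le x\le1/c-1$.* On this interval, $F(x)=1/x+1+\ln x-c(1+x)$ is concave. Its minimum is at an endpoint, and both endpoints are covered above. ∎

**Lemma B.2.** *Let $s,W>0$ and $r\ge0$.*

*(a) If $W'\le W(1+r/s)$, then $f_s(W')-f_s(W)\le r$.*

*(b) If $r\ge1/W$ and $W'\le cW(1+r/s)$ for some $c\in(0,1)$, then*
$$f_s(W')-f_s(W)\le r-2s+\frac{2sc}{1-c}.$$

*Proof.* (a) Since $\psi'(x)\le1/x$, the difference is at most $s\ln(1+r/s)\le r$.

(b) For the same reason, $r\mapsto r-s\,\psi(cW(s+r))$ is nondecreasing. Evaluating it at $r=1/W$ gives
$$r-f_s(W')+f_s(W)\ge sF(sW).$$
Now apply Lemma B.1. ∎

**One round of Algorithm 2.** Drop the index $t$. After the arrivals, let
$$W=\sum_ib^{d_i},\qquad r=\frac1W\sum_ib^{d_i}Y_i.$$
The rounding in this round is independent of the weights, so $\mathrm{ALG}=\mathbb E\sum_tr_t$. By Proposition 2.1, and because the expectation of a maximum is at least the maximum of the expectations, $\mathbb EG_T\ge\mathrm{OPT}$.

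Let $d_i'$ be the deficits after the round, and put $\widetilde W=\sum_ib^{d_i'}$. If the top score is unchanged, then $d_i'=d_i-Y_i$. If it rises, then $d_i'=d_i+1-Y_i$, and some leader, which has weight one, was rewarded. Since $1/b-1=1/\gamma$,
$$\begin{aligned}&\widetilde W=W(1+r/\gamma)&&\text{if the top score is unchanged},\\&\widetilde W=bW(1+r/\gamma)\ \text{ and }\ r\ge1/W&&\text{if it rises}.\end{aligned}\tag{9}$$

### Proof of Theorem 4.2

Apply Lemma B.2 to (9), with $\gamma=s$ and $c=b$, so that $c/(1-c)=s$. In every round,
$$r_t\ge2s(1-s)(G_t-G_{t-1})+f_s(\widetilde W_t)-f_s(W_t).$$
Each arrival adds one to the total weight, and hence at most $s^2$ to $f_s$. The potential starts at zero and is nonnegative. Summing gives
$$\sum_tr_t\ge2s(1-s)G_T-s^2K_T,$$
and taking expectations proves (1).

For $\alpha\le1/2$, we have $s_\alpha=\alpha/2+\alpha^2/4+O(\alpha^3)$ and $s_\alpha\le\alpha$. For $\alpha>1/2$, the choice $s=1/2$ gives $R_{\alpha,T}\le T/4+(\alpha-1/2)T\le\alpha^2T$. ∎

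### Proof of Theorem 4.3

Assume $C\ge6$. The constants hidden in $O(\cdot)$ below do not depend on $C$. The function $\Lambda$ is positive, increasing and concave on $[0,\infty)$.

For a state with $k$ experts, top score $g$ and deficits $d_i$, put
$$L=k+\Lambda(g),\qquad\gamma=\frac{z(g)}L,\qquad b=\frac\gamma{1+\gamma},\qquad W=\sum_ib^{d_i},$$
$$\Psi=\max_{s\ge0}\big\{2sg-s^2L+f_s(W)\big\}.$$
Since $2z(g)\le\Lambda(g)$, we have $\gamma\le1/2$ and $b\le1/3$. Initially $\Psi=0$. The choice $s=g/L$ shows that always $\Psi\ge g^2/L$. We show that arrivals do not increase $\Psi$, and that the rewards of a round increase it by at most $r$.

**Location of the maximizer.** The derivative in $s$ is $2g-2sL+\psi(sW)+sW\psi'(sW)$. It is positive for $s<g/L$.

For $u=sL\ge1$, it is at most $2g+2-2u+\ln u$, because $W\le L$. This expression is strictly decreasing in $u$. It is nonpositive at $u=g+1+\ln(g+1)$, since that value is at most $(g+1)^2$. Hence every maximizer satisfies
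$$\frac gL\le s\le\frac{g+1+\ln(g+1)}L.\tag{10}$$

**Arrivals.** An arrival raises $L$ by one and lowers $b$. So $W$ rises by at most one, and $f_s(W)$ rises by at most $s^2$. Thus $\Psi$ does not increase.

For the remaining two cases, primes denote the state after the rewards, and $s$ is a maximizer in $\Psi'$. By (10), with $g'\le g+1$ and $L'\ge L$, we have $s\le\gamma$. We bound $\Psi$ from below by using this same $s$.

**The top score is unchanged.** If $s=0$, then $\Psi'=0\le\Psi$. Otherwise $W'=\widetilde W\le W(1+r/s)$, and Lemma B.2(a) gives $\Psi'-\Psi\le r$.

**The top score rises.** Write $\epsilon_g=\ln(g+3)/(g+3)$. We first control the effect of changing $b$. Let
$$\rho=\frac{z(g+1)}{z(g)}\le1+\frac2{g+2},\qquad\theta=\frac{\ln\rho}{\ln(1/b)}\in(0,1),\qquad\kappa=k^\theta .$$
Then $b'\le\rho b=b^{1-\theta}$. By Hölder's inequality, $\widetilde W\ge1$ and (9),
$$W'\le\sum_i\big(b^{d_i'}\big)^{1-\theta}\le k^\theta\,\widetilde W^{1-\theta}\le\kappa\,\widetilde W\le\kappa b\,W(1+r/s).$$

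Since $k\le L\le z(g)/b$ and $\ln(1/b)\ge1$, we have $\ln\kappa\le(1+\ln z(g))\ln\rho$. Therefore $1\le\kappa\le1+O(\epsilon_g)$.

Next, $c:=\kappa b$ is at most $1/2$ if $C$ is large enough. Indeed, there is an absolute constant $g_0$ such that $\kappa\le3/2$ for $g\ge g_0$, and $b\le1/3$ always. For $g<g_0$, we have $\kappa=O(1)$ and $b\le z(g_0)/C$. It follows that
$$\frac c{1-c}=\kappa\gamma\Big(1+\frac{(\kappa-1)b}{1-c}\Big)\le\kappa^2\gamma .$$

Lemma B.2(b) now gives
$$\Psi'-\Psi\le r+s\big(2\kappa^2\gamma-s(L'-L)\big).$$
By (10), $s\ge(g+1)/L'$. So it suffices to show that
$$L'-L\ge2\kappa^2\cdot\frac{z(g)}{g+1}\cdot\frac{L'}L.\tag{11}$$

Concavity of $\Lambda$ gives $2+C\epsilon_g\le L'-L\le2+2C\epsilon_g$. Together with $L\ge2g+C\ln^2(g+3)$, the upper estimate yields $L'/L\le1+3/(g+3)$. The right side of (11) is therefore $2+O(\epsilon_g)$, with a constant independent of $C$. The left side is at least $2+C\epsilon_g$. So (11) holds for all $g$ once $C$ is large enough.

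**Putting everything together.** On every realization of the rounding,
$$\sum_tr_t\ge\frac{G_T^2}{K_T+\Lambda(G_T)}.$$
The function $x^2/y$ is jointly convex and nonincreasing in $y>0$, and $\Lambda$ is concave. Hence $g\mapsto g^2/(K_T+\Lambda(g))$ is convex on $[0,\infty)$. It is nonnegative and vanishes at zero, so it is also nondecreasing. Jensen's inequality and $\mathbb EG_T\ge\mathrm{OPT}$ prove (3).

In ACE, $\mathrm{OPT}\le T=K_T$. With $T'=T+C\ln^2(T+3)$, inequality (3) gives, for every $s$,
$$\mathrm{ALG}\ge\frac{\mathrm{OPT}^2}{T'+2\,\mathrm{OPT}}\ge2s\,\mathrm{OPT}-s^2(T'+2\,\mathrm{OPT}).$$
Taking $s=s_\alpha$ yields $R_{\alpha,T}\le s_\alpha^2T'$. ∎
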